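# Scalable performance under unknown vehicle masses: logarithmic order is necessary and sufficient for identical local LTI controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Serial consensus bounds the transients of a formation of identical double integrators independently of its size and topology. This paper determines the cost of that guarantee when the masses are only known to lie in an interval. The controllers considered are linear, time-invariant and identical in all vehicles. They use relative measurements and may exchange any number of signals within a fixed number of hops. On the directed string, every such controller that stabilizes a single follower has a positive exponential growth rate of its worst-case transient under arbitrarily small mass uncertainty. If gains and range are bounded, a fixed bound on the response of a string of $N$ vehicles to initial errors and constant loads $Lw_0$ requires $\Omega(\log N)$ controller states per vehicle. This order is attained. For any interval of positive masses, a one-hop controller with bounded gains and $O(\log H)$ states meets such a bound on every directed leader–follower graph with weighted in-degrees at most one and hitting time at most $H$. On the string, $H=N$.

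## I. Introduction

Keeping constant gaps in a long vehicle string is difficult when only relative measurements are available. Identical linear predecessor-following controllers amplify disturbances exponentially [1], and related limitations hold under limited communication range [2]. Conventional high-order consensus can even lose stability as a network grows [3].

Serial consensus, due to Hansson and Tegling [4], [5], avoids these problems with a few local messages. In [6] they add one local integrator per vehicle. For unit masses and constant loads $Lw_0$, where $L$ is the graph Laplacian, they prove that the spacing errors $e$ and velocity errors $v$ satisfy

$$\sup_{t\ge0}\|(e(t),v(t))\|_\infty\le\alpha\big(\|(e(0),v(0))\|_\infty+\|w_0\|_\infty\big)\tag{1}$$

when the integrators start at zero. The constant $\alpha$ is the same for all graphs. Convergence has since been extended to nonlinear and time-varying compositions [7], again for identical agents.

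Vehicles do not know their masses exactly. It is therefore natural to ask whether (1) survives a small mismatch and, if it does not, what a controller needs in order to restore it. We answer both questions for identical linear time-invariant (LTI) controllers with relative measurements and finite communication range.

1. **No fixed controller is robust.** If it stabilizes one follower, an arbitrarily small mass uncertainty makes it exponentially string unstable on the directed string (Theorem 1).
2. **The order must grow.** With bounded gains and range, (1) on a directed string of $N$ vehicles with uncertain masses requires $\Omega(\log N)$ states per vehicle (Theorem 2).
3. **Logarithmic order suffices.** For any mass interval, $20\log_2H+O(1)$ states give (1) on every leader–follower graph with weighted in-degrees at most one and hitting time at most $H$ (Theorem 4).

The closest impossibility results are those of Farnam and Sarlette. In [8] they treat linear unidirectional control with communication and leave vector messages open. In [9] they allow nonlinear controllers and use disturbances distributed over the whole string. These results, like [1] and [2], apply already to identical vehicles, so they cannot exclude (1), which serial consensus satisfies. Pates [10] shows that deliberately heterogeneous controllers can improve the scaling. Here the controllers are identical, and the heterogeneity is unknown.

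The proofs draw on several classical ideas. The instability is a spatial form of parametric resonance [11]. We detect it by averaging over Markovian coefficients, as in [12], and count scales by the length–area method [13]. The geometrically spaced filters in the design are in the spirit of Newman's rational approximation [14].

Section II gives the model, and Section III proves the two limitations. Section IV presents the matching controller, Section V works out an example, and Section VI discusses what remains open.

## II. Preliminaries

### A. Definitions and network model

We write $\|\cdot\|$ for the vector $\infty$-norm and its induced matrix norm, $\mathrm j$ for the imaginary unit, and $\mathbb C_+$ for the open right half-plane. A hat denotes the Laplace transform. For a polynomial $G$, $|G|_1$ is the sum of the moduli of its coefficients.

Vehicle $0$ is a leader with constant velocity. For $i=1,\dots,N$, let $x_i$ be the deviation of vehicle $i$ from its place in the formation, and set $x_0=0$. Edge weights $W_{ik}\ge0$ define the grounded Laplacian

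$$(Lx)_i=\sum_{k=0}^NW_{ik}(x_i-x_k).$$

Throughout, $\sum_kW_{ik}\le1$ and the graph has a directed spanning tree rooted at the leader. Then $\|L\|\le2$, $-L$ is Hurwitz, and $e^{-Lt}$ is entrywise nonnegative with norm at most one.

The *hitting time* of the graph is $H=\|L^{-1}\|$. It is the largest expected time for a random walk with rates $W_{ik}$ to reach the leader. The *directed string* has $(Lx)_i=x_i-x_{i-1}$ and $H=N$.

With $M=\operatorname{diag}(m_1,\dots,m_N)$ and a constant vector $w_0$, the dynamics and errors are

$$M\ddot x=u+Lw_0,\qquad e=Lx,\qquad v=\dot x.$$

### B. Local controllers

**Definition 1.** A *local controller* of order $q\ge0$ and range $r\ge1$ is a system

$$\begin{bmatrix}\dot z\\u\end{bmatrix}=\sum_{k=0}^r(K_k\otimes L^k)\begin{bmatrix}z\\e\\\dot e\end{bmatrix},\qquad K_k\in\mathbb R^{(q+1)\times(q+2)}.$$

Its *gain* is $\sum_k\|K_k\|$.

Each vehicle thus has $q$ integrators, and it can use the states and measurements of vehicles up to $r$ hops away. Algebraic loops through $u$ are excluded, since they would carry information along the entire formation instantly. The PI serial consensus controller of [6],

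$$\dot z=Le,\qquad u=-a_{\rm v}\dot e-a_{\rm p}Le-a_{\rm I}Lz,\tag{2}$$

has order one and range one.

### C. Robust scalable performance

**Definition 2.** A local controller has *performance level* $\alpha$ on a graph, for the mass interval $[m_-,m_+]$, if (1) holds with $z(0)=0$ for all $e(0)$, $v(0)$, $w_0$ and all $m_i\in[m_-,m_+]$.

## III. Main Results

**Theorem 1.** *Suppose that a local controller asymptotically stabilizes the string with one follower of mass $m_0$, and let $0<\epsilon<m_0$. Start the directed string of $N$ followers with $v_1(0)=1$, all other states zero, and $w_0=0$. Let $\Gamma_N$ be the supremum of $\|e(t)\|$ over $t\ge0$ and over all masses in $[m_0-\epsilon,m_0+\epsilon]$. Then*

$$\limsup_{N\to\infty}\Gamma_N^{1/N}>1.$$

The next theorem allows the controller to be redesigned for each $N$.

**Theorem 2.** *Fix $0<m_-<m_+$ and $r,\kappa,\alpha$. There are $c_0>0$ and $N_0$ with the following property. If a local controller of range at most $r$ and gain at most $\kappa$ has performance level $\alpha$ for $[m_-,m_+]$ on the directed string with $N\ge N_0$ followers, then its order satisfies*

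$$q\ge c_0\log N.$$

Some requirement of gap regulation is needed in both theorems. It is supplied by stability in Theorem 1 and by the load term in Theorem 2. For instance, $u=-\dot e$ has uniformly bounded unforced transients on any mass interval, but it never removes a static gap error.

### A. Masses as feedback along the string

By rescaling $u$ and $w_0$ and shrinking the interval, we may take the masses in $[1-\epsilon,1+\epsilon]$ with $\epsilon\le1/2$.

Replace $L$ by a scalar $\lambda$. The controller becomes $\hat u=-\lambda B(s,\lambda)\hat x/D(s,\lambda)$, where $D$ is its characteristic polynomial and $\deg_sB\le q+1$. The nominal sensitivity function is

$$S(s,\lambda)=\frac{s^2D(s,\lambda)}{P(s,\lambda)},\qquad P=s^2D+\lambda B.$$

The polynomials $s^2D$ and $P$ are real and have total degree at most $d=(q+1)r+2$. Moreover, $P$ is monic in $s$, $P(s,1)$ is the characteristic polynomial of one follower, and $S(s,0)=1$.

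On the string, $\zeta=1-\lambda$ represents the shift. Write $S(s,1-\zeta)=\sum_kg_k(s)\zeta^k$. Start from $v_1(0)=1/m_1$, with all other states and the load zero. Put $\delta_k=m_{k+1}-1$ and $y_k=s\hat v_{k+1}(s)$. The equations of motion become

$$y_k+\sum_{l=0}^kg_{k-l}\,\delta_l\,y_l=g_k,\qquad 0\le k<N.\tag{3}$$

This holds for large $\operatorname{Re}s$. When the responses are bounded, it holds throughout $\mathbb C_+$ by analytic continuation. The mass errors therefore act as a real, varying feedback gain, with the vehicle index in the role of time.

**Definition 3.** A polynomial $G(\zeta)=\sum_{k<N}g_k\zeta^k$ is *$(\epsilon,\eta)$-robust* if for every $\delta\in[-\epsilon,\epsilon]^N$ there are numbers $y_0,\dots,y_{N-1}$, with $y_k$ depending only on $\delta_0,\dots,\delta_k$, such that

$$\Big|\sum_ky_k\zeta^k+G(\zeta)\sum_k\delta_ky_k\zeta^k-G(\zeta)\Big|_1\le\eta.\tag{4}$$

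Let $S_N(s,\zeta)=\sum_{k<N}g_k(s)\zeta^k$ and $0<\rho<1$. Suppose that, at a given $s$, the solutions of (3) satisfy $|y_k|\le E\rho^{-k/2}$ for all admissible masses. The case $\delta=0$ gives the same bound for $g_k$. Then

$$\zeta\mapsto S_N(s,\rho\zeta)\quad\text{is }(\epsilon,\,N^2E^2\rho^{N/2})\text{-robust}.\tag{5}$$

To see this, use $y_k\rho^k$ in (4). By (3), only the terms $g_k\delta_ly_l(\rho\zeta)^{k+l}$ with $k+l\ge N$ remain.

Let $\tau(p)=(1-p)/(1+p)$, which maps $\mathbb C_+$ onto the unit disc. The following lemma says that a robust loop cannot have a nontrivial long-wave limit that is both lossless and of relative degree two.

**Lemma 3.** *Let $G_n$ be $(\epsilon,\eta_n)$-robust polynomials with $\eta_n\to0$. Let $0<\omega_n\to0$ and $F_n(p)=G_n(\tau(\omega_np))$ for $\operatorname{Re}p\ge0$.*

*(a) For large $n$, $F_n$ takes no value in $\Lambda=\{t\in\mathbb R:|t|\ge1/\epsilon\}$.*

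*(b) Suppose that $F_n\to F$ locally uniformly in $\mathbb C_+$, where*

$$|F(p)|\le\frac{C}{|p|\operatorname{Re}p}.\tag{6}$$

*Suppose also that, for almost every $p\in\mathrm j\mathbb R$, the spherical distance from $F_n(p)$ to $\mathbb R\cup\{\infty\}$ tends to zero. Then $F\equiv0$.*

*Proof.* (a) Take $\delta_k\equiv\delta$ in (4). If $G_n(\zeta)=-1/\delta$ with $|\zeta|\le1$, then $1/\epsilon\le|G_n(\zeta)|\le\eta_n$. This fails for large $n$.

(b) Call $p_*\in\mathrm j\mathbb R$ *resonant* if, along a subsequence, there are $p_n\to p_*$ with $\operatorname{Re}p_n\ge0$ and $F_n(p_n)\to\infty$.

*Step 1: if $p_*$ is resonant, then $F$ is real on $p_*+(0,\infty)$.* Put $\zeta_n=\tau(\omega_np_n)$ and $\xi_n=-1/G_n(\zeta_n)\to0$. After passing to a subsequence, either all $\operatorname{Im}\xi_n\ge0$ or all $\operatorname{Im}\xi_n\le0$. We treat the first case, as the second differs only in signs. On the sector $|\arg\nu|<\pi/3$, define the harmonic function

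$$U(\nu)=\operatorname{Im}\,[F(p_*+\nu)+F(p_*+\bar\nu)].$$

We claim that $U\ge0$. Suppose that $U(\nu)<0$, and write $\nu=a_+e^{\mathrm j\pi/3}+a_-e^{-\mathrm j\pi/3}$ with $a_\pm>0$.

Let $\theta_k$ be a random walk on the six multiples of $\pi/3$ modulo $2\pi$, started uniformly. It steps by $\pm\pi/3$ with probabilities $2\omega_na_\pm$ and otherwise stays in place. For $m\in\mathbb Z_6$,

$$\chi_m:=\mathbb E\,e^{-\mathrm jm(\theta_1-\theta_0)}=1-2\omega_n\nu_m,$$

where $\nu_m=a_+(1-e^{-\mathrm jm\pi/3})+a_-(1-e^{\mathrm jm\pi/3})$. Thus $\nu_1=\nu$, $\nu_{-1}=\bar\nu$, and $\operatorname{Re}\nu_m>0$ for $m\ne0$. Set $f_m=G_n(\chi_m\zeta_n)$. Then $f_0\to\infty$, while $f_m\to F(p_*+\nu_m)$ for $m\neq0$.

Choose the mass errors $\delta_k=a+2c\cos\theta_k$, with $a,c$ real and $|a|+2|c|\le\epsilon$. Define

$$Y_m=\sum_k\mathbb E[y_ke^{-\mathrm jm\theta_k}]\,\zeta_n^k.$$

Since $\delta_ly_l$ depends only on $\theta_0,\dots,\theta_l$, we have for $k\ge l$

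$$\mathbb E[\delta_ly_le^{-\mathrm jm\theta_k}]=\chi_m^{k-l}\,\mathbb E[\delta_ly_le^{-\mathrm jm\theta_l}].$$

Multiply the $k$th coefficient in (4) by $e^{-\mathrm jm\theta_k}\zeta_n^k$, sum, and take expectations. This gives

$$\big|Y_m+f_m(aY_m+cY_{m-1}+cY_{m+1})-f_0\mathbf 1_{m=0}\big|\le\eta_n.$$

Restrict $(a,c)$ to a sufficiently small closed square centered at the origin, independent of $n$. The five equations with $m\ne0$ can then be solved by a Neumann series, which yields

$$Y_1+Y_{-1}=-c\,\Psi_n(a,c)Y_0+O(\eta_n),\qquad\Psi_n=f_1+f_{-1}+O(|a|+|c|).$$

Here $\Psi_n$ is continuous, and the constants are uniform for large $n$. The equation with $m=0$ becomes

$$\big[1+f_0(a-c^2\Psi_n)\big]Y_0=f_0+O\big(\eta_n(1+|f_0|)\big).$$

The right side is nonzero for large $n$. Consequently,

$$a-c^2\Psi_n(a,c)\ne\xi_n\quad\text{on the square}.\tag{7}$$

Shrink the square so that $\operatorname{Im}\Psi_n\le U(\nu)/2<0$ for large $n$. Because $\xi_n\to0$, the continuous map

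$$(a,c)\mapsto\left(\operatorname{Re}\xi_n-\operatorname{Im}\xi_n\frac{\operatorname{Re}\Psi_n}{\operatorname{Im}\Psi_n},\ \sqrt{-\frac{\operatorname{Im}\xi_n}{\operatorname{Im}\Psi_n}}\right)$$

sends the square into itself for large $n$. A Brouwer fixed point violates (7), which proves the claim.

Harnack's inequality in the half-plane variable $\nu^{3/2}$ gives $U(\nu)\ge U(1)\nu^{-3/2}$ for real $\nu\ge1$. By (6), $U(\nu)=O(\nu^{-2})$. Hence $U(1)=0$, and $U\equiv0$ by the minimum principle. Taking $\nu$ real completes the step.

*Step 2: continuation across the axis.* At a resonant point, Step 1 gives the symmetry $F(\bar p+2p_*)=\overline{F(p)}$. Two resonant points would give $F$ a nonzero imaginary period, and (6) would force $F\equiv0$. We may therefore fix $p_*\in\mathrm j\mathbb R$ such that no other point is resonant.

Every other point of the axis is the center of a closed half-disc on which $|F_n|\le C'$ for all large $n$. On its diameter, $\operatorname{Im}F_n\to0$ almost everywhere. By the Poisson representation and dominated convergence, $|\operatorname{Im}F|$ is at most $C'$ times the harmonic measure of the semicircle. Thus $\operatorname{Im}F$ tends to zero at the open diameter. Schwarz reflection extends $F$ analytically to $\mathbb C\setminus\{p_*\}$, with $|F(p)|\le C/(\operatorname{Re}p)^2$.

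*Step 3: identification of $F$.* Take $p_1\in\mathrm j\mathbb R\setminus\{p_*\}$ and $R=|p_1-p_*|/2$. On the circle $|p-p_1|=R$ we have $|(p-p_1)^2+R^2|=2R|\operatorname{Re}p|$. The maximum principle gives

$$|F(p)|\,|(p-p_1)^2+R^2|^2\le4CR^2$$

in the disc. Hence $|F|\le4C/R^2$ on its horizontal diameter. Together with $|F|\le C/(\operatorname{Re}p)^2$, this gives $|F(p)|\le20C/|p-p_*|^2$ for all $p\ne p_*$.

By Liouville's theorem, $F$ is a constant multiple of $(p-p_*)^{-2}$. If the constant were nonzero, $F(\mathbb C_+)$ would be the plane minus one ray, and so would meet $\Lambda$. This contradicts (a) and Hurwitz's theorem. ∎

### B. Proof of Theorem 1

Shrink $\epsilon$ so that one follower is stable for every admissible mass. Suppose that $\limsup\Gamma_N^{1/N}\le1$. The responses in (3) satisfy $|x_k(t)|\le2k\Gamma_k$. So for each $s\in\mathbb C_+$ and $\rho<1$, the hypothesis of (5) holds with $E$ independent of $N$.

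In particular, $S(s,1-\zeta)$ is analytic for $|\zeta|<1$. Equation (3) with $\delta_k\equiv\epsilon$ shows that $S/(1+\epsilon S)$ is analytic there too, so $S\ne-1/\epsilon$.

Write, in lowest terms and with real coefficients,

$$S(s,1-\tau(p))=\frac{s^2A(s,p)}{Q(s,p)}.$$

Since $P(0,1)\ne0$, the factor $s^2$ is not cancelled and $Q(0,\cdot)\not\equiv0$. Also $Q(s,0)=s^2A(s,0)\not\equiv0$.

Neither $Q$ nor $\tilde Q=Q+\epsilon s^2A$ vanishes in $\mathbb C_+^2$. Indeed, any such zero would be a common zero of $Q$ and $s^2A$. There are finitely many of those, whereas a polynomial in two variables has no isolated zeros.

We now use a standard local property of stable polynomials (compare [15]). Neither coordinate axis lies in the curve $Q=0$. Each branch through the origin therefore has a Puiseux parametrization $(s,p)=(t^k,ct^l(1+o(1)))$ with $c\ne0$. Suppose that $k\ne l$. While the coordinate with the smaller exponent sweeps the right half-plane, the other sweeps an angle larger than $\pi$. The branch then enters $\mathbb C_+^2$, which is impossible.

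No branch is therefore tangent to an axis. The lowest homogeneous part $Q_h$ of $Q$ contains both $s^h$ and $p^h$, and $h$ is the order of vanishing of $Q(0,\cdot)$. The same argument applies to $\tilde Q$, with the same $h$. It follows that $s^2A$ has no terms of degree below $h$.

Let $A_{h-2}$ be the homogeneous part of $A$ of degree $h-2$, and define

$$F(p)=-\frac{A_{h-2}(\mathrm j,p)}{Q_h(\mathrm j,p)}.$$

This rational function satisfies $F(0)=1$ and $F(p)=O(p^{-2})$ at infinity. By homogeneity, it is real on $\mathrm j\mathbb R$ away from its poles.

For $n\ge2$, take $\omega_n=1/n$, $s_n=\omega_n(\mathrm j+\omega_n)$ and $\rho_n=1-\omega_n^2$. Put $G_n(\zeta)=S_{N_n}(s_n,\rho_n\zeta)$. By (5), we can choose $N_n$ so large that $G_n$ is $(\epsilon,1/n)$-robust and lies within $1/n$ of $S(s_n,1-\rho_n\zeta)$ on the closed unit disc.

Hurwitz's theorem, applied to $\omega_n^{-h}Q(s_n,\omega_np)$, shows that $Q_h(\mathrm j,\cdot)$ has no zeros in $\mathbb C_+$. Since $\rho_n\tau(\omega_np)=\tau(\omega_n(p+o(1)))$, we obtain $F_n\to F$ locally uniformly in $\mathbb C_+$, and also at all but finitely many points of the axis.

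By Lemma 3(a) and Hurwitz's theorem, the nonconstant function $F$ omits $\Lambda$ in $\mathbb C_+$. Its poles on the axis are therefore simple, and (6) follows. Lemma 3(b) gives $F\equiv0$, contradicting $F(0)=1$. ∎

### C. Proof of Theorem 2

Suppose that the claim fails. Then there is a sequence of controllers satisfying the hypotheses with $N=N_n\to\infty$ and $d/\log N\to0$. Constants below do not depend on $n$.

Put $\sigma=N^{-1/2}$ and $\rho=1-\sigma$. In Steps 1 and 2, let $\operatorname{Re}s\ge\sigma$, $|s|\le1$ and $|\zeta|\le\rho$.

*Step 1: consequences of the performance bound.* By (1), $|y_k|\le2\alpha\sqrt N$ for all admissible masses. Hence (5) holds with an error that tends to zero.

For unit masses, the response of $e$ to $w_0$ has transform $s^{-3}L^2S(s,L)$, whose norm is at most $\alpha/\operatorname{Re}s$. This matrix is lower triangular Toeplitz, so its norm is the sum of the moduli of its $N$ coefficients. Accounting for the terms of degrees $N$ and $N+1$, we get

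$$|(1-\zeta)^2S_N(s,\zeta)|\le\frac{\alpha|s|^3}{\operatorname{Re}s}+8\alpha\sqrt N\rho^N.\tag{8}$$

Next, consider the infinite string with unit masses. Let $h_k(t)=v_{k+1}(t)$ be its response to $v_1(0)=1$, so that $g_k=s\hat h_k$ for $k<N$. The closed-loop generator has norm at most $\kappa'=2+2^{r+1}\kappa$ and reaches at most $r+1$ predecessors. The exponential series gives

$$|h_k(t)|\le\sum_{l\ge k/(r+1)}\frac{(\kappa't)^l}{l!}\le2^{-k/(r+1)}e^{2\kappa't}.$$

Thus $\sum_{k\ge c_1t}|h_k(t)|\le Ce^{-t}$ for a suitable $c_1$. Summing the closed-loop equations over all vehicles replaces $L$ by zero, so $\sum_kh_k(t)=1$. Finally, (1) and the Toeplitz structure give $\sum_{k<N}|h_k(t)|\le\alpha$. These facts imply

$$\Big|\sum_{k<N}h_k(t)\zeta^k-1\Big|\le C\big(t|1-\zeta|+e^{-t}\big).$$

For $c_1t\le N$, this follows by splitting the sum at $k=c_1t$. For $c_1t>N$, the left side is at most $\alpha+1$ and $|1-\zeta|\ge\sigma$. Integrating against $se^{-st}$ yields

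$$|S_N(s,\zeta)-1|\le C\big(|1-\zeta|/s+s\big)\qquad\text{for real }s.\tag{9}$$

*Step 2: the truncation is close to $S$.* For large $n$ we have $d<N$. As a polynomial in $\zeta$, $PS_N-s^2D$ then consists of the terms of $PS_N$ of degree at least $N$. Its modulus is at most $2\alpha N^{3/2}\rho^N|P|_1$.

Suppose that $P(s,1-\zeta)$ is not the zero polynomial in $\zeta$, and that $\zeta$ is at distance at least $1/N$ from each of its roots $\zeta_l$. Then

$$\frac{|P|_1}{|P(s,1-\zeta)|}\le\prod_l\frac{1+|\zeta_l|}{|\zeta-\zeta_l|}\le(3N)^d.$$

Outside at most $d$ discs of radius $1/N$, we therefore have

$$|S_N(s,\zeta)-S(s,1-\zeta)|\le2\alpha N^{3/2}(3N)^de^{-\sqrt N}\to0.\tag{10}$$

*Step 3: a scale at which $S$ is nearly homogeneous.* Define

$$\Phi(s,p)=S(\sigma+s,1-\rho\tau(p)),\qquad\Phi_N(s,p)=S_N(\sigma+s,\rho\tau(p)).$$

For all but finitely many $p$, $f_p(t)=\Phi(\mathrm jt,pt)$ is a rational function of degree at most $2d$. Let $\ell_p(\omega)$ be the spherical length of the image of the circle $|t|=\omega$ under $f_p$. The Cauchy–Schwarz inequality and the area formula give

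$$\int_0^\infty\ell_p(\omega)^2\frac{d\omega}\omega\le2\pi\iint_{\mathbb C}\frac{|f_p'|^2}{(1+|f_p|^2)^2}\le4\pi^2d.$$

Fix a probability measure $\mu$ on the closed right half-plane that is equivalent to the sum of area and of length on $\mathrm j\mathbb R$. The interval $[N^{-1/4},N^{-1/8}]$ has logarithmic length $(\log N)/8$. By Fubini's theorem, it contains a set of $\omega$ of positive measure on which

$$\int\ell_p(\omega)^2\,d\mu(p)\le\frac{64\pi^2d}{\log N}\to0.\tag{11}$$

Choose $\omega_n$ in this set so that $P(s,1)\ne0$ on $|s-\sigma|=\omega_n$. Note that $\sigma/\omega_n\to0$. For $\vartheta\in\pi\mathbb Q\cap[0,\pi)$ and $\operatorname{Re}(e^{-\mathrm j\vartheta}p)\ge0$, put

$$F_n^\vartheta(p)=\Phi_N(\mathrm je^{-\mathrm j\vartheta}\omega_n,\ e^{-\mathrm j\vartheta}\omega_np),\qquad F_n=F_n^0.$$

By Step 1, the functions $F_n$ have the form required in Lemma 3.

Fix $\vartheta$ and a bounded set of $p$. The exceptional discs in (10) pull back to at most $d$ sets of diameter $O(N^{-3/4})$, whose total $\mu$-measure tends to zero. Using (10) and (11), we can pass to a diagonal subsequence such that, for $\mu$-almost every $p$ and every admissible $\vartheta$,

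$$\ell_p(\omega_n)\to0,\qquad F_n^\vartheta(p)-f_p(e^{-\mathrm j\vartheta}\omega_n)\to0.\tag{12}$$

In particular, the spherical distance between $F_n(p)$ and $F_n^\vartheta(p)$ tends to zero.

*Step 4: the contradiction.* We have $1-\rho\tau(\omega_np)=2\omega_n(p+o(1))$. For $\vartheta>0$, (8) therefore gives

$$\limsup_n|F_n^\vartheta(p)|\le\frac{\alpha}{4|p|^2\sin\vartheta}.$$

Use (12) and let $\vartheta$ increase to $\arg p+\pi/2$. For almost every $p\in\mathbb C_+$,

$$\limsup_n|F_n(p)|\le\frac\alpha{4|p|\operatorname{Re}p}.$$

By Lemma 3(a) and Montel's theorem, a subsequence converges locally uniformly to an analytic function $F$ satisfying (6).

For $p=\mathrm j\beta$, the rational function $f_p(-\mathrm jt)=\Phi(t,\beta t)$ has real coefficients. Thus $f_p(-\mathrm j\omega_n)\in\mathbb R\cup\{\infty\}$, and (12) gives the boundary hypothesis of Lemma 3(b). Hence $F\equiv0$.

On the other hand, (9) and (12) with $\vartheta=\pi/2$ give $|F(p)-1|\le2C|p|$ almost everywhere in the first quadrant. This is a contradiction. ∎

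## IV. Case Study: Multiscale Control of a Vehicle Formation

The proof of Theorem 2 finds a frequency scale at which a low-order controller is almost lossless. This suggests assigning a separate group of states to each octave.

Normalize $m_+=1$. Fix integers $J,b\ge1$, where $b$ will depend only on $m_-$. Define the low-pass filters

$$\phi(s)=\frac{1+7s+21s^2}{(1+s)^7},\qquad\phi_k(s)=\begin{cases}1,&k<0,\\\phi(2^ks),&0\le k<J+b,\\0,&k\ge J+b.\end{cases}$$

The filters $\psi_k=(\phi_k-\phi_{k+b})/b$, for $-b\le k<J+b$, sum to one. Write $\psi_-=\sum_{k<0}\psi_k$.

Let $\mu_k=2^{-k}$ for $0\le k<J$, and $\mu_k=0$ for $k\ge J$. Define

$$V_k=((s+\mu_k)I+L)^{-1},\qquad R_k=(s+\mu_k)V_k,$$

and set $R_k=I$ for $k<0$. Applying $V_k$ takes one state per vehicle and one exchange with its neighbors.

As in serial consensus, the closed loop is designed first. The nominal sensitivity is to be

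$$S=\sum_k\psi_kR_k^3=I-LT,\qquad T=\sum_{k\ge0}\psi_kV_k(I+R_k+R_k^2).$$

The second equality uses $I-R_k=LV_k$. The corresponding control law $S\hat u=-s^2T\hat e$ is implemented as

$$\hat u=\Big(1-\frac{(s+1)^2\psi_-}{s^2}\Big)\hat u-(s+1)^2\sum_{k\ge0}\psi_k\Big[\frac{(s+\mu_k)^3}{s^2}V_k^3\hat u+\sum_{l=1}^3(s+\mu_k)^{l-1}V_k^l\hat e\Big].\tag{13}$$

**Theorem 4.** *For every $0<m_-\le m_+$ there are $b,\kappa,\alpha$ such that the following holds for all $J\ge1$. The law (13), with its output scaled by $m_+$, has a realization as a local controller of range one, gain at most $\kappa$, and order at most $20J+27b$. On every graph of Section II-A with $H\le2^J$, it has performance level $\alpha$ for $[m_-,m_+]$. For these graphs and masses, the closed loop is exponentially stable, and $e(t),v(t)\to0$ under every constant load.*

The Appendix contains the proof. Its main point is that $\|S(s)\|\le1+O(1/b)$ throughout the right half-plane, which permits an arbitrary mass ratio.

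On the directed string, take $J=\lceil\log_2N\rceil$. Theorems 2 and 4 then show that the least possible order is $\Theta(\log N)$, for every nondegenerate mass interval, every fixed range, and all sufficiently large fixed $\kappa$ and $\alpha$.

## V. Numerical Example

Theorem 1 applies to the PI controller (2). The mechanism is easiest to see for the second-order serial consensus $u=-\frac{10}3\dot e-Le$, whose gains are those of [6, Example 3].

At frequency $\omega$, put $\xi_i=(x_i,\ e_i/\omega+\frac53\mathrm jx_i)$. Away from the disturbed vehicle, the equations of motion read $\xi_i-\xi_{i-1}=\omega\,\Omega(m_i)\xi_i$, where

$$\Omega(m)=-\tfrac53\mathrm jI+\begin{bmatrix}0&1\\-k^2&0\end{bmatrix},\qquad k^2=\tfrac{25}9-m.$$

Consider a block of $\lfloor\pi/(2k\omega)\rfloor$ vehicles of mass $m$. As $\omega\to0$, its transfer matrix tends to a unimodular scalar times

$$\begin{bmatrix}0&1/k\\-k&0\end{bmatrix}.$$

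Now alternate blocks with masses $0.9$ and $1.1$, for which $k^2=169/90$ and $151/90$. The spectral radius for a pair of blocks tends to $13/\sqrt{151}\approx1.058$. A sufficiently slow wave can therefore gain about $5.8\%$ in each pair.

The blocks are long, so the growth per vehicle is slow. This is consistent with good behavior in short platoons.

## VI. Discussion and Future Directions

For identical vehicles, one local integrator gives size-independent performance and load rejection. With any uncertainty in the masses, identical local LTI controllers with bounded gains and range need $\Theta(\log N)$ integrators on the directed string. The same order handles an arbitrarily wide mass interval.

The lower bounds do not cover nonlinear, time-varying or index-dependent controllers, absolute measurements, or bidirectional strings. The constant in Theorem 2 comes from a compactness argument and is not explicit. The constants in Theorem 4 have not been optimized, and drag and delays are outside its model. It would be useful to know the best performance level for each fixed order, and the least order needed on other graph families.

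## Appendix: Proof of Theorem 4

Let $m_+=1$ and $\Delta=M-I$, so that $\|\Delta\|\le1-m_-$. For $\operatorname{Re}s\ge0$, write

$$t_k=2^k|s|,\qquad[X]=\|X(s)\|+\|sX'(s)\|.$$

The quantity $[\,\cdot\,]$ is submultiplicative. Since $1-\phi$ has a triple zero at the origin and $\phi$ has relative degree five,

$$[\phi]\le C\min(1,|s|^{-5}),\qquad[1-\phi]\le C\min(1,|s|^3).\tag{14}$$

*Realization.* For $k<J$, $\psi_k$ has a triple zero at the origin. For $k\ge J$, $R_k^3=s^3V_k^3$. Hence $S=O(s^3)$, and all divisions by $s^2$ in (13) are removable.

The first scalar filter in (13) is stable and strictly proper. It has order at most $7b$ and does not depend on $J$.

For each $k\ge0$, six states per vehicle produce $V_k^lu$ and $V_k^le$ for $l=1,2,3$. The four scalar filters applied to these signals are strictly proper. They share a monic denominator of degree at most $14$ with roots in $[-1,0)$, and their numerator coefficients are $O(2^{-k})$.

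Realize these four filters together in observer canonical form, and multiply that state by $2^k$. The state equations then have bounded row sums, and the output coefficient is $2^{-k}$. The row defining $u$ consequently has a bounded sum, and so do the rows into which $u$ is substituted. This proves the claims about range, gain and order. The filter bank is stable because $-L$ is Hurwitz.

*The sensitivity bound.* Entrywise, $|V_k(s)|\le\int_0^\infty e^{-\mu_kt}e^{-Lt}dt$. The norm of this integral is at most $1/\mu_k$ for $k<J$, and equals $H\le2^J$ for $k\ge J$. Thus $\|V_k\|\le2^k$. Since $R_k'=V_k(I-R_k)$,

$$\|R_k\|\le1+t_k,\qquad\|sR_k'\|\le t_k(2+t_k).\tag{15}$$

Let $\bar\phi_k=1$ if $k<0$, or if $0\le k<J+b$ and $t_k\le1$. Otherwise let $\bar\phi_k=0$. The differences $\bar\phi_k-\bar\phi_{k+b}$ lie in $\{0,1\}$ and sum to $b$. By (14), $|\phi_k-\bar\phi_k|\le C\min(t_k^3,t_k^{-5})$. Using $t_k\le t_{k+b}$, we obtain

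$$b\|S\|\le b+7\sum_{k\ge0,\ t_k\le1}t_k+2C\sum_{k\ge0}\min(t_k^3,t_k^{-5})(1+t_k)^3\le b+C_0.$$

The constant $C_0$ is absolute, because the $t_k$ form a geometric sequence. Choose $b\ge2C_0/m_-$. Then

$$\|S\Delta\|\le1-m_-/2,\qquad\|(I+S\Delta)^{-1}\|\le2/m_-.\tag{16}$$

From now on, constants may depend on $m_-$, but not on $J$ or the graph.

*Stability.* Consider a closed-loop mode proportional to $e^{st}$ with $\operatorname{Re}s\ge0$. Since the filter bank is stable, its states are determined by $u$ and $e$. Equation (13) gives $(S/s^2)u+TLx=0$, and the plant gives $u=s^2Mx$. Hence $(I+S\Delta)x=0$. By (16), the mode vanishes.

*Four uniform bounds.* We show that $[S]$, $[LS/s]$, $[L^2S/s^2]$ and $[sT]$ are uniformly bounded. The terms with $k<0$ are bounded by (14) and $\|L\|\le2$. For $k\ge0$ and $l=0,1,2$,

$$(L/s)^lR_k^3=(1+\mu_k/s)^l(I-R_k)^lR_k^{3-l},$$

$$sV_k(I+R_k+R_k^2)=\frac s{s+\mu_k}(R_k+R_k^2+R_k^3).$$

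By (15) and the product rule, any fixed polynomial in $R_k$ of degree at most three has $[\,\cdot\,]\le C(1+t_k)^4$. Also $[s/(s+\mu_k)]\le2$.

For $k<J$, we have $[\psi_k]\le C\min(t_k^3,t_k^{-5})$ and $[1+\mu_k/s]\le1+2/t_k$. The $k$th term of each of the four sums is then at most $C\min(t_k,1/t_k)$, which is uniformly summable. For each of the remaining $b$ indices, $\mu_k=0$ and $[\psi_k]\le C\min(1,t_k^{-5})$, so the term is bounded.

Differentiating the inverse and using (16) shows that $[(I+S\Delta)^{-1}]$ is uniformly bounded as well.

*The responses.* With $z(0)=0$,

$$M(s\hat v-v(0))=\hat u+Lw_0/s,\qquad s\hat e=e(0)+L\hat v,\qquad S\hat u=-s^2T\hat e.$$

The matrices $S$, $T$ and $L$ commute. Eliminating $\hat u$ gives

$$s\hat v=(I+S\Delta)^{-1}\Big(SMv(0)-sTe(0)+\frac{LS}sw_0\Big),$$

$$s\hat e=Se(0)+\frac{LS}s\big(Mv(0)-\Delta\,s\hat v\big)+\frac{L^2S}{s^2}w_0.$$

Let $\Xi(t)$ be the matrix that maps $(e(0),v(0),w_0)$ to $(e(t),v(t))$. We have shown that $\hat\Xi=X(s)/s$, where $X$ is rational and $[X]\le C_1$ uniformly.

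A classical inversion estimate (see [16]) now bounds $\Xi$. The transform of $-t\,\Xi(t)$ is $(sX'-X)/s^2$. Inverting on the line $\operatorname{Re}s=1/t$ gives

$$t\|\Xi(t)\|\le\frac{\exp(1)}{2\pi}\int_{-\infty}^\infty\frac{C_1\,d\omega}{t^{-2}+\omega^2}\le2C_1t.$$

This proves (1) with $\alpha=2C_1$. Finally, $S=O(s^3)$ implies $X(0)=0$. Stability and the final value theorem give $e(t),v(t)\to0$. Since $L$ is invertible, every constant load has the form $Lw_0$. ∎
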